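\documentclass{siamart190516}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\Rnk{\mathbb{R}^{n\times k}}
\def\iSt{\mathrm{iSt}_{A,J}}
\def\Mx{\mathbf{M}_X}
\def\g{\mathrm{g}}
\def\sym{\mathrm{sym}}
\def\Sym{\mathrm{Sym}}
\def\Skew{\mathrm{Skew}}
\def\tr{\mathrm{tr}}
\def\Rt{\mathcal{R}}

\title{A short convergence proof for Riemannian gradient descent on the indefinite Stiefel manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tiep and Son proposed a gradient method, with a Cayley retraction and a nonmonotone line search, for minimizing a continuously differentiable function subject to $X^TAX=J$. Their main result says that all accumulation points of the iterates are critical. We give a short, self-contained proof of this result and of the formulae on which the method is built. The proof works with the midpoint of a Cayley step. This one matrix gives the feasibility of the step, the retraction property in the locally uniform form that convergence requires, and the formula that inverts only a $k\times k$ matrix. The result is obtained for every averaging parameter $\alpha\in[0,1)$, with no additional hypothesis. The original statement also admits $\alpha=1$. We show by an example that it is false for this value, and prove a weaker conclusion there.
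\end{abstract}

\section{Introduction}\label{sec:intro}
Let $A\in\R^{n\times n}$ be symmetric and nonsingular, and let $J\in\R^{k\times k}$, $k\le n$, be symmetric with $J^2=I_k$. The problem
\begin{equation}\label{eq:prob}
\min_{X\in\iSt}f(X),\qquad \iSt:=\{X\in\Rnk : X^TAX=J\},
\end{equation}
contains several familiar ones. For $A=I_n$ and $J=I_k$, the feasible set is the Stiefel manifold \cite{AMS08}. A positive-definite $A$ gives the generalized Stiefel manifold \cite{SA23}, and $A=J$ gives the $J$-orthogonal group. In general, $\iSt$ is called the \emph{indefinite Stiefel manifold}. We assume throughout that it is nonempty and that $f$ is continuously differentiable on an open set containing it.

Tiep and Son \cite{TS24} constructed a Riemannian gradient descent method for \eqref{eq:prob}. Their main result \cite[sect.~5]{TS24} is its global convergence: from any feasible starting point, every accumulation point of the iterates is a critical point of $f$. Here $\iSt$ may be unbounded, the retraction is only partially defined, and $\nabla f$ need not be Lipschitz.

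Their proof has three parts. The tangent and normal spaces are computed in a basis of $\R^n$ that completes $X$. The Cayley retraction is then reduced to a $k\times k$ inverse by the Sherman--Morrison--Woodbury formula and a block inversion, as Bendokat and Zimmermann \cite{BZ21} did in the symplectic case. Convergence is finally quoted from Gao, Son, Absil, and Stykel \cite[Thm.~5.7]{GSAS21}. Later work has added second-order geometry \cite{Sato26}, a retraction of QR type \cite{TS26}, and a common treatment of symmetric and skew-symmetric constraints \cite{PG26}, again in coordinates that complete $X$.

\paragraph{Contribution and outline}
We prove all three parts directly. Besides linear algebra and calculus, only the regular level set theorem is used. Sections~\ref{sec:manifold} and~\ref{sec:metric} obtain the tangent space and the gradient without a change of basis. In section~\ref{sec:cayley}, the properties of the retraction are read off from the midpoint of the step, and the single line \eqref{eq:key} replaces both the Woodbury formula and the block inversion. Section~\ref{sec:method} deduces convergence from one limit. The formulae are those of \cite{TS24}, and the origins of the ideas in the proofs are recorded in Remarks~\ref{rem:tangent}, \ref{rem:cayley}, and~\ref{rem:conv}.

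The line search has a parameter $\alpha$, which ranges over $[0,1]$ in \cite{TS24} and equals $0.85$ in the experiments there. Theorem~\ref{thm:main} establishes the assertion of \cite{TS24} for all $\alpha<1$. No proof can include $\alpha=1$, because section~\ref{sec:example} gives a counterexample. That section is not part of the convergence proof.

\paragraph{Notation}
We write $\langle C,D\rangle=\tr(C^TD)$ and, for square $C$, $\sym(C)=\frac12(C+C^T)$. The symmetric and the skew-symmetric $p\times p$ matrices form the spaces $\Sym(p)$ and $\Skew(p)$. For $C\in\Rnk$ we put $C^+=JC^TA$, so that $X^+X=I_k$ for $X\in\iSt$.

\section{The manifold and its tangent vectors}\label{sec:manifold}
The regular level set theorem \cite[Cor.~5.14, Prop.~5.38]{Lee12} concerns a smooth map $F:\R^p\to\R^q$ whose derivative is surjective at every zero of $F$. It states that $F^{-1}(0)$ is a closed embedded submanifold of dimension $p-q$, whose tangent spaces are the kernels of the derivative.

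\begin{proposition}\label{prop:manifold}
The set $\iSt$ is a closed embedded submanifold of $\Rnk$ of dimension $nk-\frac12k(k+1)$. Its tangent space at $X$ is
\[
T_X=\{Z\in\Rnk:\sym(X^TAZ)=0\}.
\]
\end{proposition}
\begin{proof}
The map $X\mapsto X^TAX-J\in\Sym(k)$ has derivative $Z\mapsto2\,\sym(X^TAZ)$. At $X\in\iSt$, this sends $\frac12XJU$ to $U$ for every $U\in\Sym(k)$.
\end{proof}

For $X\in\iSt$ and $Z\in T_X$, define the following matrices, each linear in $Z$:
\begin{equation}\label{eq:defs}
W=X^+Z,\qquad \Lambda=Z-XW,\qquad S=ZJX^T-XJ\Lambda^T,\qquad \Omega=SA.
\end{equation}

\begin{lemma}\label{lem:omega}
The matrix $S$ is skew-symmetric, and
\begin{equation}\label{eq:action}
X^+\Lambda=0,\qquad \Omega X=Z,\qquad \Omega\Lambda=-X\Lambda^+\Lambda.
\end{equation}
\end{lemma}
\begin{proof}
Substituting for $\Lambda$ gives
\begin{equation}\label{eq:S}
S=(ZJX^T-XJZ^T)+XJ(Z^TAX)JX^T,
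\end{equation}
and both summands are skew-symmetric. Next, $X^TA\Lambda=X^TAZ-JW=0$, so $X^+\Lambda=\Lambda^+X=0$. Now apply $\Omega=ZX^+-X\Lambda^+$ to $X$ and to $\Lambda$.
\end{proof}

\begin{remark}\label{rem:tangent}
By \eqref{eq:S}, $S$ is the matrix $S_{X,Z}$ of \cite[(4.1)]{TS24}. The identity $\Omega X=Z$ is used there and, in symplectic form, in \cite{GSAS21}. The proof of Proposition~\ref{prop:manifold} is the standard one, as in \cite{TS24}.

The two other descriptions of $T_X$ in \cite[Prop.~2.4]{TS24} are not needed below, but they follow at once. Let the columns of $X_\perp$ be a basis of $\ker X^T$. The matrices $S'AX$ with $S'\in\Skew(n)$, and $XW'+A^{-1}X_\perp K$ with $JW'\in\Skew(k)$, plainly lie in $T_X$. Each $Z\in T_X$ has both forms, since $Z=SAX=XW+\Lambda$ with $JW=X^TAZ$ and $X^T(A\Lambda)=0$.
\end{remark}

\section{Metric, projection, and gradient}\label{sec:metric}
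As in \cite{TS24}, let $\Mx$ be a symmetric positive-definite $n\times n$ matrix depending smoothly on $X\in\iSt$, and put $\g_X(C,D)=\tr(C^T\Mx D)$ for $C,D\in\Rnk$. The Riemannian gradient of $f$ is the element $G(X)\in T_X$ with $\g_X(G(X),Z)=\langle\nabla f(X),Z\rangle$ for all $Z\in T_X$. The point $X$ is \emph{critical} if $G(X)=0$.

\begin{proposition}\label{prop:grad}
The $\g_X$-orthogonal complement of $T_X$ is the space $N_X=\{\Mx^{-1}AXU:U\in\Sym(k)\}$. The orthogonal projection of $C\in\Rnk$ onto $T_X$ is $\mathcal P_X(C)=C-\Mx^{-1}AXU$, where $U$ is the unique solution of
\begin{equation}\label{eq:lyap}
BU+UB=2\,\sym(X^TAC),\qquad B=X^TA\Mx^{-1}AX.
\end{equation}
The gradient is $G(X)=\mathcal P_X(\Mx^{-1}\nabla f(X))$, and it is continuous in $X$.
\end{proposition}
\begin{proof}
For symmetric $U$ we have $\g_X(\Mx^{-1}AXU,Z)=\langle U,\sym(X^TAZ)\rangle$. Thus $T_X=N_X^\perp$, and so $N_X=T_X^\perp$. Since $AX$ has rank $k$, the matrix $B$ is positive definite, and hence so is the operator $U\mapsto BU+UB$ on $\R^{k\times k}$. Therefore \eqref{eq:lyap} has a unique solution, which is continuous in $(X,C)$. It is symmetric because its transpose is also a solution. For symmetric $U$, equation \eqref{eq:lyap} says exactly that $C-\Mx^{-1}AXU\in T_X$. The last assertion follows from $\langle\nabla f(X),Z\rangle=\g_X(\Mx^{-1}\nabla f(X),Z)$.
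\end{proof}

\section{Cayley retraction}\label{sec:cayley}
The Cayley map of \cite[Def.~4.1]{TS24} is given, for $X\in\iSt$, $Z\in T_X$, and $t\in\R$, by
\begin{equation}\label{eq:cayley}
\Rt_X(tZ)=\bigl(I_n-\tfrac t2\Omega\bigr)^{-1}\bigl(I_n+\tfrac t2\Omega\bigr)X
\end{equation}
whenever the inverse exists. It is smooth on an open subset of the tangent bundle containing all zero vectors, and $\Rt_X(0)=X$. It is a \emph{retraction} if, moreover, its values lie in $\iSt$ and the curve $t\mapsto\Rt_X(tZ)$ has velocity $Z$ at $t=0$.

\begin{proposition}\label{prop:cayley}
\begin{itemize}
\item[i)] Whenever $\Rt_X(tZ)$ is defined, it belongs to $\iSt$.
\item[ii)] Let $(X,Z)\to(X_*,Z_*)$ in the tangent bundle and $t\to0$, $t\neq0$. Then $\Rt_X(tZ)$ is eventually defined, and $(\Rt_X(tZ)-X)/t\to Z_*$. In particular, $\Rt$ is a retraction.
\item[iii)] Whenever $\Rt_X(tZ)$ is defined, $\Gamma=I_k-\frac t2W+\frac{t^2}4\Lambda^+\Lambda$ is invertible and
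\begin{equation}\label{eq:econ}
\Rt_X(tZ)=(2X+t\Lambda)\Gamma^{-1}-X.
\end{equation}
\end{itemize}
\end{proposition}
\begin{proof}
Put $Y=\Rt_X(tZ)$ and $P=(I_n-\frac t2\Omega)^{-1}X$. The two square factors in \eqref{eq:cayley} commute, so $P$ is the midpoint of the step:
\begin{equation}\label{eq:mid}
X=P-\tfrac t2\Omega P,\qquad Y=P+\tfrac t2\Omega P.
\end{equation}

i) By \eqref{eq:mid}, $Y^TAY-X^TAX=2t\,\sym(P^TASAP)$. This vanishes because $S$ is skew-symmetric.

ii) The matrix $\Omega$ tends to the matrix $\Omega_*$ that belongs to $(X_*,Z_*)$. Hence $I_n-\frac t2\Omega\to I_n$ and $P\to X_*$, so $(Y-X)/t=\Omega P\to\Omega_*X_*=Z_*$.

iii) By \eqref{eq:action} and $Z-\Lambda=XW$,
\begin{equation}\label{eq:key}
\bigl(I_n-\tfrac t2\Omega\bigr)\bigl(X+\tfrac t2\Lambda\bigr)
=X-\tfrac t2(Z-\Lambda)+\tfrac{t^2}4X\Lambda^+\Lambda=X\Gamma .
\end{equation}
That is, $X+\frac t2\Lambda=P\Gamma$. Multiplying by $X^+$ gives $I_k=(X^+P)\Gamma$, so $\Gamma$ is invertible. Now \eqref{eq:econ} is the identity $Y=2P-X$.
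\end{proof}

\begin{remark}\label{rem:domain}
Three complements, none needed for convergence, are equally short.

(a) If $\Gamma$ is invertible, then $\Rt_X(tZ)$ is defined. Indeed, let $u=\frac t2\Omega u$. Multiplying by $I_n-XX^+$ gives $u=(X+\frac t2\Lambda)X^+u$. Identity \eqref{eq:key} holds for all $t$, so $X\Gamma X^+u=0$. Hence $X^+u=0$ and $u=0$.

(b) If $A$ is positive definite, then $\Rt$ is defined everywhere \cite[Prop.~4.3]{TS24}, since $u^TA(I_n-\frac t2\Omega)u=u^TAu>0$ for $u\ne0$.

(c) Let $\Omega=KN^T$ with $K,N\in\R^{n\times2k}$. The matrix $H=I_{2k}-\frac t2N^TK$ has the same determinant as $I_n-\frac t2\Omega$, and $HN^TP=N^TX$. So $Y=X+tKH^{-1}N^TX$, which is the intermediate formula used in \cite{TS24}.
\end{remark}

\begin{remark}\label{rem:cayley}
The proof of i) is the classical reason why the implicit midpoint rule preserves quadratic invariants \cite[Chap.~IV]{HLW06}. The Cayley retraction is viewed as such a one-step scheme in \cite{WY13,GSAS21}. On the Stiefel manifold, \eqref{eq:econ} is due to Jiang and Dai \cite{JD15}. They start from the splitting $Z=XW+\Lambda$, find the formula by undetermined coefficients, and separately identify it with the scheme of \cite{WY13}. The derivations that \eqref{eq:key} replaces are those of \cite[Prop.~5.2]{BZ21} and \cite[Prop.~4.5]{TS24}, which invert matrices of three successive sizes. Peng and Gao \cite{PG26} also treat the Cayley retraction and give its domain explicitly. We claim no novelty for Remark~\ref{rem:domain}, and we have not compared our derivation with theirs in detail.
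\end{remark}

\section{Convergence of the gradient descent method}\label{sec:method}
Put $\nu(X)=\g_X(G(X),G(X))$. Algorithm~\ref{alg} is the method of \cite{TS24}. It combines the trial steps of Barzilai and Borwein \cite{BB88} with the line search of Zhang and Hager \cite{ZH04}. A trial step at which $\Rt$ is undefined counts as rejected. A quotient with zero denominator may be given any value, since the proof uses only that $\gamma_j\geq\gamma_{\min}$.

\begin{algorithm}[htbp]
\caption{The Riemannian gradient method of \cite{TS24} for problem \eqref{eq:prob}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $X_0\in\iSt$, $\gamma_0>0$, $0<\gamma_{\min}<\gamma_{\max}$, $\beta,\delta\in(0,1)$, $\alpha\in[0,1]$.
\STATE $q_0=1$, $c_0=f(X_0)$.
\FOR{$j=0,1,2,\dots$}
\STATE $Z_j=-G(X_j)$.
\STATE If $j>0$, put $D=X_j-X_{j-1}$ and $E=Z_j-Z_{j-1}$, and let $\gamma_j$ be $\langle D,D\rangle/|\langle D,E\rangle|$ for odd $j$ and $|\langle D,E\rangle|/\langle E,E\rangle$ for even $j$.
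\STATE Replace $\gamma_j$ by $\max(\gamma_{\min},\min(\gamma_j,\gamma_{\max}))$.
\STATE Let $\tau_j$ be the first $t$ among $\gamma_j,\gamma_j\delta,\gamma_j\delta^2,\dots$ with
$f(\Rt_{X_j}(tZ_j))\le c_j-\beta t\,\nu(X_j)$.
\STATE $X_{j+1}=\Rt_{X_j}(\tau_jZ_j)$.
\STATE $q_{j+1}=\alpha q_j+1$ and $c_{j+1}=\bigl(\alpha q_jc_j+f(X_{j+1})\bigr)/q_{j+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Every line search in Algorithm~\ref{alg} terminates, and all iterates lie in $\iSt$. Moreover, the following hold.
\begin{itemize}
\item[i)] If $0\le\alpha<1$, every accumulation point of $\{X_j\}$ is a critical point of $f$.
\item[ii)] If $\alpha=1$ and $\{X_j\}$ is bounded, at least one accumulation point is critical.
\end{itemize}
\end{theorem}
\begin{proof}
Let $X_*\in\iSt$ be any noncritical point. Let $X\to X_*$ in $\iSt$ and $t\downarrow0$, and put $Y=\Rt_X(-tG(X))$. By Propositions~\ref{prop:grad} and~\ref{prop:cayley}, $Y$ is eventually defined and $(Y-X)/t\to-G(X_*)$. The mean value theorem gives a point $\Xi$ on the segment from $X$ to $Y$ such that
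\[
\frac{f(Y)-f(X)}t+\beta\nu(X)=\Bigl\langle\nabla f(\Xi),\frac{Y-X}t\Bigr\rangle+\beta\nu(X)\;\longrightarrow\;-(1-\beta)\nu(X_*)<0 .
\]
Hence there are $\varepsilon>0$ and an open neighborhood $\mathcal U$ of $X_*$ in $\iSt$, on which $\nu\ge\varepsilon$ and $f$ is bounded, such that
\begin{equation}\label{eq:armijo}
f\bigl(\Rt_X(-tG(X))\bigr)\le f(X)-\beta t\,\nu(X)\qquad\text{for }X\in\mathcal U,\ 0<t\le\varepsilon .
\end{equation}

Suppose that $X_j\in\iSt$ and $f(X_j)\le c_j$, as is true for $j=0$. If $X_j$ is critical, the first trial step is accepted. Otherwise the line search terminates by \eqref{eq:armijo}, applied with $X_*=X_j$. In both cases $X_{j+1}\in\iSt$ and $f(X_{j+1})\le c_j-\beta\tau_j\nu(X_j)$. Since $c_{j+1}$ is a convex combination of $c_j$ and $f(X_{j+1})$, with weight $1/q_{j+1}$ on the latter,
\begin{equation}\label{eq:decrease}
f(X_{j+1})\le c_{j+1}\le c_j-\beta\tau_j\nu(X_j)/q_{j+1}.
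\end{equation}
By induction, the algorithm is well defined and \eqref{eq:decrease} holds for all $j$.

Return to an arbitrary noncritical $X_*$. If $X_j\in\mathcal U$, no trial step $t\le\varepsilon$ is rejected, so $\tau_j\ge\min(\gamma_{\min},\delta\varepsilon)$. Then $c_j-c_{j+1}\ge\kappa/q_{j+1}$, where $\kappa=\beta\varepsilon\min(\gamma_{\min},\delta\varepsilon)>0$. If this happens infinitely often, the nonincreasing sequence $\{c_j\}$ is bounded below by $\inf_{\mathcal U}f$, because $c_j\ge f(X_j)$. In any case, therefore,
\begin{equation}\label{eq:visits}
\sum_{j:\,X_j\in\mathcal U}\frac1{q_{j+1}}<\infty .
\end{equation}

i) Here $q_j=1+\alpha+\dots+\alpha^j\le1/(1-\alpha)$, so the sum \eqref{eq:visits} has finitely many terms. Thus $X_*$ is not an accumulation point. As $\iSt$ is closed, this proves i).

ii) Suppose that no accumulation point is critical. These points form a compact set, so finitely many neighborhoods $\mathcal U$ cover them, and their union contains $X_j$ for all large $j$. Since $q_{j+1}=j+2$, \eqref{eq:visits} contradicts the divergence of the harmonic series.
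\end{proof}

\begin{remark}\label{rem:conv}
Inequality \eqref{eq:decrease} and the use of the harmonic series at $\alpha=1$ come from Zhang and Hager \cite{ZH04}, whose Euclidean result also has a weaker conclusion at that value. Excluding a noncritical point by a decrease that is uniform near it is Polak's classical principle \cite{Pol71}; see \cite[Thm.~4.3.1]{AMS08} for monotone line searches on manifolds. Recent local analyses of the averaged rule include \cite{DM23} and, on submanifolds, \cite{KL26}. The latter assumes a local quadratic upper bound on the cost, which a $C^1$ function need not satisfy. The saving in the proof above comes from Proposition~\ref{prop:cayley}~ii): one limit handles both the domain of $\Rt$ and the uniformity in the base point.
\end{remark}

\section{A counterexample for $\alpha=1$}\label{sec:example}
When $\alpha=1$, the reference value $c_j$ is the arithmetic mean of all past costs. A long stay at a moderate level can then offset an excursion to a low level, and such excursions can recur forever.

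\begin{proposition}\label{prop:counter}
Let $\alpha=1$, $\gamma_0=\gamma_{\min}=1<\gamma_{\max}$, $\beta,\delta\in(0,1)$, and
\[
A=\begin{bmatrix}1&0&0\\0&0&1\\0&1&0\end{bmatrix},\qquad J=1,\qquad \Mx=I_3,\qquad X_0=(1,0,0)^T .
\]
There is a bounded $C^\infty$ function $f$ for which the iterates of Algorithm~\ref{alg} have infinitely many accumulation points, none of them critical.
\end{proposition}
\begin{proof}
We prescribe points $s_j\in\R$ and values $v_j$, interpolate them, and then run the algorithm along a straight line in $\iSt$. Write $d_j=s_{j+1}-s_j$ and $\bar v_j=(v_0+\dots+v_j)/(j+1)$.

\emph{The sequence.} For $i\in\mathbb Z$, let $a_i=|i+\frac14|+(-1)^i$ and $p_i=a_i-a_{i+1}$. The $a_i$ are distinct elements of $\mathbb Z\pm\frac14$, they tend to $\infty$ as $|i|\to\infty$, and $1\le(-1)^ip_i\le3$. Start with $s_0=0$ and $v_0=1$. Round $m=1,2,\dots$ begins when the last point is $2m-2$ and the mean $c$ of the values so far is positive. It appends, in this order,
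\begin{itemize}
\item[(a)] the points $2m-2+(-1)^{l+1}\eta/l$ for $l=1,\dots,2L$, each with value $c/2$;
\item[(b)] the points $a_i+\frac1{8m}$ for $i=-2m,\dots,2m$, with values $-10+\frac{p_i}{8m}$;
\item[(c)] the point $2m$, with value $-10$.
\end{itemize}
The integer $L\geq1$ and the number $\eta\in(0,\frac18)$ depend on $m$ and are chosen below. All the points are distinct. Since $a_{-2m}=2m+\frac34$ and $a_{2m}=2m+\frac54$, the steps alternate in sign, each round starting upward and ending downward, and $0<|d_j|\le3$.

The $4m+2$ values in (b) and (c) lie in $[-11,-9]$. Choose $L$ with $Lc\ge11(4m+2)$. Then the running sum of the values, and hence $\bar v_j$, stays positive throughout the round. During (a), the finitely many means exceed $c/2$ and do not depend on $\eta$. Choose $\eta$ so small that they exceed $c/2+4\eta^2$. We now have
\begin{equation}\label{eq:accept}
v_{j+1}\le\bar v_j-d_j^2\qquad\text{for all }j .
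\end{equation}
Indeed, if $s_{j+1}$ is of type (a), then $v_{j+1}=c/2$ and $|d_j|\le2\eta$. Otherwise $v_{j+1}\le-9\le-d_j^2$. In particular, the means decrease and all $v_j$ lie in $[-11,1]$.

\emph{The function.} The accumulation points of $\{s_j\}$ are exactly the $a_i$. Every real number lies in an open interval on which a single affine function $h$ satisfies $h(s_j)=v_j$ and $h'(s_j)=-d_j$ for all $s_j$ in that interval. Near $a_i$, take $h(s)=-10+p_i(s-a_i)$, which fits the data at $a_i+\frac1{8m}$ whenever $2m>|i|$. Near any other number there is at most one $s_j$ to fit. By shrinking the intervals, we may assume $|h|\le12$ on each.

Glue these functions $h_r$ by a subordinate smooth partition of unity $\{\rho_r\}$, setting $\varphi=\sum_r\rho_rh_r$. Then $\varphi$ is smooth and bounded. Since $\sum_r\rho_r=1$ and $\sum_r\rho_r'=0$, we have $\varphi(s_j)=v_j$ and $\varphi'(s_j)=-d_j$. By continuity, $\varphi'(a_i)=p_i\ne0$.

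\emph{The iterates.} Let $e=(0,1,0)^T$, $f(X)=\varphi(e^TX)$, and $X(s)=(1,s,0)^T\in\iSt$. We have $X(s)^TAe=0$ and $e^TAe=0$. Thus $e$ is tangent at $X(s)$, and $G(X(s))=\varphi'(s)e$. For $Z=e$ we get $W=0$, $\Lambda=e$, and $\Gamma=1$. By Remark~\ref{rem:domain}(a) and \eqref{eq:econ}, $\Rt_{X(s)}(te)=X(s+t)$ for all $t$.

Suppose that $X_l=X(s_l)$ for all $l\le j$. Then $c_j=\bar v_j$ and $Z_j=d_je$. For $j>0$, both quotients in line~4 equal $|d_{j-1}|/|d_j-d_{j-1}|$, which is less than $1$ because the steps alternate. So $\gamma_j=1$, as is also true for $j=0$. This trial step is accepted by \eqref{eq:accept}, and $X_{j+1}=X(s_{j+1})$. The accumulation points of $\{X_j\}$ are therefore the points $X(a_i)$, where $G(X(a_i))=p_ie\neq0$.
\end{proof}

\section{Conclusion}
The gradient method on the indefinite Stiefel manifold can be analyzed from the midpoint relations \eqref{eq:mid} and the identity \eqref{eq:key}. They give the retraction property and the $k\times k$ formula, and one application of the mean value theorem then leads to global convergence for every continuously differentiable cost and every $\alpha<1$. By Proposition~\ref{prop:counter}, this range of $\alpha$ is exact, and boundedness cannot be dropped from Theorem~\ref{thm:main}~ii).

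\end{document}
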